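# Local Linear Convergence of Distributionally Robust K-Means: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust K-means chooses centroids that minimize the worst expected squared error over a Wasserstein-2 ball around the data. Malik, Kargin, and Hassibi proved that block coordinate descent for this problem converges locally at a linear rate. Their proof differentiates the optimal soft assignments with respect to the centroids. We give a proof that only compares function values. Each iteration minimizes a convex quadratic lying above the objective. Convexity keeps the iterates near the minimizer, and evaluating the quadratic at three collinear points gives the rate. The argument needs no strict complementarity, affine independence, or non-empty clusters, and it gives leading constant one. We also derive the dual and the optimality conditions directly, so no external duality or minimax theorem is used.

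**Index Terms.** Clustering, distributionally robust optimization, Wasserstein distance, majorization-minimization, linear convergence.

## I. Introduction

The K-means algorithm fits centroids to the empirical distribution of a sample by alternating between assignments and centroid updates [1]. A small or corrupted sample can be a poor description of the population. Malik, Kargin, and Hassibi [2] therefore minimize the largest clustering risk over a Wasserstein-2 ball around the sample. Their dual formulation leads to a Lloyd-type algorithm with soft assignments. Its main guarantee is local linear convergence, both for a fixed dual parameter [2, Thm. IV.2] and for the worst-case risk itself [2, Thm. IV.5].

The proof in [2], the only one we know, linearizes the algorithm. Strict complementarity freezes the supports of the assignments. Affine independence then permits the implicit function theorem on the corresponding faces of the simplex. A sensitivity formula identifies the Hessian of the objective with a Schur complement, which bounds the Jacobian of the iteration in a weighted norm. Finally, contraction of the iterates is converted into a bound on objective values.

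The algorithm is also a majorization-minimization method [3], and we borrow two ideas from that literature. The first is the capture property: convex majorants prevent the iterates from leaving a basin, as in Jacobson and Fessler [4]. The second is to test the majorant at a point between the iterate and the minimizer, as in Nesterov [5] and Mairal [6]. The closest rate results are [6, Prop. 2.2] and [7, Prop. 2.10], whose linear rates assume a strongly convex objective. Localizing them would first require regularity throughout a neighborhood, which is what the sensitivity analysis in [2] supplies. We avoid that step by reflecting the test point through the iterate. This uses the standard three-point inequality for semiconcave functions [8], and it requires an expansion of the objective at the minimizer only.

The dual in [2] is obtained from the theorem of Gao and Kleywegt [9] and Sion's minimax theorem. A short general proof of Wasserstein duality appears in [10]. For the clustering loss, nearly worst-case distributions can be written down explicitly. Our construction follows the constructive approach of [9] and uses the familiar device of sending a vanishing mass to infinity [9], [11].

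### A. Contributions and Organization

Our main contribution is the two-step proof of Lemma IV.2, which replaces the linearization argument. Together with a one-line curvature bound, it proves [2, Thm. IV.2] under weaker hypotheses. That proof occupies Appendices D and E and depends on no other result.

Section II states the problem. Section III derives the dual and the optimality conditions. Section IV gives the convergence theorems, and Section V gives an example outside the scope of [2]. Proofs are in the appendices.

*Notation.* We write $[K]=\{1,\dots,K\}$ and $u_+=\max\{u,0\}$, and $\Delta_K$ is the probability simplex in $\mathbb R^K$. Centroids are the columns of $\mathbf M=[\mu_1\,\cdots\,\mu_K]\in\mathbb R^{d\times K}$. Assignments are the columns of $\mathbf\Pi=[\pi_1\,\cdots\,\pi_N]\in\Delta_K^N$, with entries $\pi_{kn}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.

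## II. Problem Setup

Fix data $x_1,\dots,x_N\in\mathbb R^d$ with empirical distribution $\widehat{\mathbb P}_N$, and a radius $r>0$. The squared distance $\mathsf W_2(\mathbb P,\mathbb P')^2$ is the infimum of $\mathbb E\|X-Y\|^2$ over couplings of $\mathbb P$ and $\mathbb P'$. For given centroids, the nearest-neighbor rule minimizes the error at every point, and hence under every distribution. Its loss is
$$f_{\mathbf M}(x):=\min_{k\in[K]}\|x-\mu_k\|^2 .$$

**Problem II.1 (Distributionally Robust K-Means [2]).** Minimize over $\mathbf M$ the worst-case risk
$$\mathcal W(\mathbf M):=\sup\big\{\mathbb E_{\mathbb P}f_{\mathbf M}\;:\;\mathsf W_2(\mathbb P,\widehat{\mathbb P}_N)\le r\big\}.$$

For $\gamma>1$, the surrogate of [2] and its envelope are
$$J_\gamma(\mathbf M,\mathbf\Pi):=\frac1N\sum_{n=1}^N\left[\sum_{k=1}^K\pi_{kn}\|x_n-\mu_k\|^2+\frac{\|x_n-\mathbf M\pi_n\|^2}{\gamma-1}\right],\qquad F_\gamma(\mathbf M):=\min_{\mathbf\Pi\in\Delta_K^N}J_\gamma(\mathbf M,\mathbf\Pi).\tag{1}$$
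The envelope is continuous because $\Delta_K^N$ is compact. With each triple $(\mathbf M,\mathbf\Pi,\gamma)$ we associate displacements and displaced points,
$$z_n:=\frac{x_n-\mathbf M\pi_n}{\gamma-1},\qquad y_n:=x_n+z_n.\tag{2}$$

## III. Duality and Optimality Conditions

The results of this section are due to [2, Sec. III]. The first says that an optimal assignment identifies the worst displacement of each data point.

**Lemma III.1 (Worst-Case Points).** Let $\gamma>1$, and let $\mathbf\Pi$ minimize $J_\gamma(\mathbf M,\cdot)$. Then each $\pi_n$ is supported on the centroids nearest to $y_n$, the supremum
$$e_n(\gamma,\mathbf M):=\sup_{x\in\mathbb R^d}\big\{f_{\mathbf M}(x)-\gamma\|x-x_n\|^2\big\}$$
is attained at $y_n$, and $N^{-1}\sum_ne_n(\gamma,\mathbf M)=F_\gamma(\mathbf M)$.

*Proof:* Appendix A.

**Theorem III.2 (Strong Dual).** For every $\mathbf M$,
$$\mathcal W(\mathbf M)=\inf_{\gamma>1}\big\{\gamma r^2+F_\gamma(\mathbf M)\big\}=\inf_{\gamma>1,\ \mathbf\Pi\in\Delta_K^N}\big\{\gamma r^2+J_\gamma(\mathbf M,\mathbf\Pi)\big\}.\tag{3}$$

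*Proof:* Appendix B.

We call $(\mathbf\Pi,\gamma)$ an *optimal pair at* $\mathbf M$ if $\gamma>1$ and the pair attains the last infimum in (3). The existence of such a pair is the standing interiority assumption of [2].

**Theorem III.3 (Necessary Conditions).** Let $\mathbf M^\star$ be a local minimizer of $\mathcal W$, and let $(\mathbf\Pi,\gamma)$ be any optimal pair at $\mathbf M^\star$. Then $\nabla_{\mathbf M}J_\gamma(\mathbf M^\star,\mathbf\Pi)=0$. Moreover,
$$\mu_k^\star=\frac{\sum_n\pi_{kn}y_n}{\sum_n\pi_{kn}}\quad\text{for each non-empty cluster }k,\qquad \gamma=1+\frac1r\Big(\frac1N\sum_n\|x_n-\mathbf M^\star\pi_n\|^2\Big)^{1/2}.$$

*Proof:* Appendix C.

## IV. Convergence of DR-K-Means

### A. Algorithm Description

We study the two iterations of [2]. Ties may be broken arbitrarily.

**Algorithm 1 (Fixed $\gamma$).** For $t=0,1,\dots$:

1. Choose $\mathbf\Pi^{(t)}$ minimizing $J_\gamma(\mathbf M^{(t)},\cdot)$.
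2. Choose $\mathbf M^{(t+1)}$ minimizing $J_\gamma(\cdot,\mathbf\Pi^{(t)})$.

**Algorithm 2 (Fixed $r$).** For $t=0,1,\dots$:

1. Choose an optimal pair $(\mathbf\Pi^{(t)},\gamma^{(t)})$ at $\mathbf M^{(t)}$.
2. Choose $\mathbf M^{(t+1)}$ minimizing $J_{\gamma^{(t)}}(\cdot,\mathbf\Pi^{(t)})$.

Step 2 always has a solution, since a nonnegative convex quadratic attains its infimum. Each algorithm minimizes a function that lies above its objective ($F_\gamma$ or $\mathcal W$) and equals it at the current iterate. Thus neither algorithm increases its objective.

### B. Convergence Guarantees

**Definition IV.1 (Non-Degenerate Minimizer).** A point $\mathbf M^\star$ is a *non-degenerate minimizer* of $F$, with modulus $\lambda>0$, if
$$F(\mathbf M^\star+\mathbf H)=F(\mathbf M^\star)+q(\mathbf H)+o(\|\mathbf H\|^2)\tag{4}$$
for a function $q$ satisfying $q(\mathbf H)\ge\lambda\|\mathbf H\|^2$ and $q(s\mathbf H)=s^2q(\mathbf H)$ for all $\mathbf H$ and all $s>0$.

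By Taylor's theorem, this includes every stationary point with $\nabla^2F(\mathbf M^\star)\succ0$, which is the notion used in [2]. In that case one may take $\lambda=\frac12\lambda_{\min}(\nabla^2F(\mathbf M^\star))$.

For $\kappa>0$, we call $\mathbf M\to\mathbf M^+$ a *$\kappa$-step for $F$* if $\mathbf M^+$ minimizes a quadratic polynomial $Q$ such that
$$Q\ge F,\qquad Q(\mathbf M)=F(\mathbf M),\qquad 0\preceq\nabla^2Q\preceq2\kappa I .$$

**Lemma IV.2 (Capture and Contraction).** Let $F$ be continuous, with a non-degenerate minimizer $\mathbf M^\star$ of modulus $\lambda$, and let $\kappa>0$. There are arbitrarily small neighborhoods $U$ of $\mathbf M^\star$ such that every $\kappa$-step from a point $\mathbf M\in U$ satisfies $\mathbf M^+\in U$ and
$$0\le F(\mathbf M^+)-F(\mathbf M^\star)\le\Big(1-\frac{\lambda}{2\kappa}\Big)\big(F(\mathbf M)-F(\mathbf M^\star)\big).$$

*Proof:* Appendix D.

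Algorithm 1 takes $\kappa$-steps with $\kappa=\gamma/(\gamma-1)$, whatever the assignments are. This gives the main theorem.

**Theorem IV.3 (Local Linear Convergence).** Fix $\gamma>1$, and let $\mathbf M^\star$ be a non-degenerate minimizer of $F_\gamma$ with modulus $\lambda$. There is $\delta>0$ such that, whenever $\|\mathbf M^{(0)}-\mathbf M^\star\|\le\delta$, Algorithm 1 satisfies
$$F_\gamma(\mathbf M^{(T)})-F_\gamma(\mathbf M^\star)\le\rho^T\big(F_\gamma(\mathbf M^{(0)})-F_\gamma(\mathbf M^\star)\big)\quad\text{for all }T\ge0,$$
where
$$\rho:=1-\frac{\lambda(\gamma-1)}{2\gamma}\in[0,1).$$

*Proof:* Appendix E.

This contains [2, Thm. IV.2], with its constant $C$ equal to one. The additional hypotheses there (non-empty clusters, affinely independent active centroids, and strict complementarity) are not used. That theorem asserts only the existence of a factor below one. Our explicit $\rho$ may exceed the asymptotic factor that appears within its proof.

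**Theorem IV.4 (Local Linear Convergence of the Worst-Case Risk).** Let $\mathbf M^\star$ be a non-degenerate minimizer of $\mathcal W$ at which an optimal pair exists. There are $\delta>0$ and $\rho\in[0,1)$ such that, whenever $\|\mathbf M^{(0)}-\mathbf M^\star\|\le\delta$, Algorithm 2 is well defined and satisfies
$$\mathcal W(\mathbf M^{(T)})-\mathcal W(\mathbf M^\star)\le\rho^T\big(\mathcal W(\mathbf M^{(0)})-\mathcal W(\mathbf M^\star)\big)\quad\text{for all }T\ge0 .$$

*Proof:* Appendix F.

This contains [2, Thm. IV.5], where $\mathbf M^\star$ is a blockwise fixed point with an optimal pair $(\mathbf\Pi^\star,\gamma^\star)$ and $\nabla^2\mathcal W(\mathbf M^\star)\succ0$. Indeed, $\gamma^\star r^2+J_{\gamma^\star}(\cdot,\mathbf\Pi^\star)$ touches $\mathcal W$ from above at $\mathbf M^\star$ and is minimized there. Hence $\nabla\mathcal W(\mathbf M^\star)=0$, and Definition IV.1 applies. The remaining hypotheses of that theorem, including positivity of the inner-block Hessian, are not needed.

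*Remark IV.5 (Entropy Regularization).* Adding a continuous function of $\mathbf\Pi$ to $J_\gamma$ does not change its Hessian in $\mathbf M$. The proof of Theorem IV.3 therefore also gives the linear rate for the entropy-regularized algorithm of [2], at a non-degenerate minimizer of the regularized envelope.

## V. An Example Without Strict Complementarity

Take $d=1$, $K=2$, $\gamma=2$, and the four data points $\pm\frac12,\pm\frac32$. Let $(\mu_1,\mu_2)=(-1+h_1,\,1+h_2)$ with $h$ small, and put $D=\mu_2-\mu_1$. A point $x$ that gives weight $p$ to $\mu_1$ contributes
$$2(x-\mu_2)^2-pD(\mu_1+3\mu_2-4x)+p^2D^2$$
to the sum in (1). At $h=0$ and $x=\frac12$, the minimizer is $p=0$ and the derivative in $p$ vanishes. Thus strict complementarity fails.

Minimizing over $p$ for the two positive data points and using symmetry gives
$$F_2(\mathbf M)=\tfrac12+\|h\|^2-\tfrac1{16}\big[(h_1+3h_2)_+^2+(-3h_1-h_2)_+^2\big].$$
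This function has no Hessian at $h=0$. However, the bracket is at most $10\|h\|^2$. If only one term is nonzero, this follows from Cauchy–Schwarz. If both are nonzero, then $h_1<0<h_2$ and the bracket equals $10\|h\|^2+12h_1h_2$. Theorem IV.3 therefore applies with $\lambda=3/8$ and $\rho=29/32$.

## VI. Conclusion

Local linear convergence of distributionally robust K-means follows from two properties of the centroid subproblem: it is convex, and its curvature is bounded above. No information is needed about how the assignments vary with the centroids. The resulting proof recovers both rate theorems of [2] with fewer hypotheses, and it covers minimizers at which the supports of the assignments change.

## Appendix A: Proof of Lemma III.1

Let $j(\pi_n)$ denote the $n$th bracket in (1). Its partial derivatives at $\pi_n$ are
$$\partial_kj(\pi_n)=\|x_n-\mu_k\|^2-2\langle z_n,\mu_k\rangle=\|y_n-\mu_k\|^2+c,$$
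where $c$ does not depend on $k$. A minimizer over the simplex puts mass only on coordinates with the smallest partial derivative. Hence $\pi_n$ is supported on the centroids nearest to $y_n$.

For every $z\in\mathbb R^d$, completing the square gives
$$f_{\mathbf M}(x_n+z)-\gamma\|z\|^2\le\sum_k\pi_{kn}\|x_n+z-\mu_k\|^2-\gamma\|z\|^2=j(\pi_n)-(\gamma-1)\|z-z_n\|^2 .$$
By the support property, equality holds at $z=z_n$. So $e_n(\gamma,\mathbf M)=j(\pi_n)$, and the supremum is attained at $y_n$. Averaging over $n$ finishes the proof. ∎

## Appendix B: Proof of Theorem III.2

The two infima in (3) agree by (1). Call their value $V$.

*Step 1: Upper bound.* For any coupling $(X,Y)$ with $X\sim\widehat{\mathbb P}_N$ and any $\gamma>1$, Lemma III.1 gives
$$\mathbb Ef_{\mathbf M}(Y)\le F_\gamma(\mathbf M)+\gamma\,\mathbb E\|Y-X\|^2 .$$
Taking the infimum over couplings, and then over $\gamma$, shows that $\mathcal W(\mathbf M)\le V$.

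*Step 2: Lower bound.* Fix $\varepsilon>0$. Let $(\mathbf\Pi,\gamma)$ minimize $\gamma r^2+J_\gamma(\mathbf M,\mathbf\Pi)$ over $\Delta_K^N\times[1+\varepsilon,\infty)$. A minimizer exists because this function is continuous and at least $\gamma r^2$. Its derivative in $\gamma$ at the minimizer is
$$\beta:=r^2-\frac1N\sum_n\|z_n\|^2 .$$
Thus $0\le\beta\le r^2$, and $\beta=0$ unless $\gamma=1+\varepsilon$. In either case $(\gamma-1)\beta\le\varepsilon r^2$.

Fix a unit vector $u$ and $p\in(0,1)$. Move each $x_n$ to $y_n$ with probability $1-p$, and to $x_n+\sqrt{\beta/p}\,u$ with probability $p$. The transport cost is $(1-p)(r^2-\beta)+\beta\le r^2$, so the resulting distribution is admissible. As $p\to0$,
$$p\,f_{\mathbf M}\big(x_n+\sqrt{\beta/p}\,u\big)=\min_k\big\|\sqrt p\,(x_n-\mu_k)+\sqrt\beta\,u\big\|^2\to\beta .$$
Therefore, by Lemma III.1,
$$\mathcal W(\mathbf M)\ge\frac1N\sum_nf_{\mathbf M}(y_n)+\beta=F_\gamma(\mathbf M)+\gamma(r^2-\beta)+\beta\ge V-\varepsilon r^2 .$$
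Let $\varepsilon\to0$. ∎

## Appendix C: Proof of Theorem III.3

By (3), the triple $(\mathbf M^\star,\mathbf\Pi,\gamma)$ is a local minimizer of $\gamma r^2+J_\gamma(\mathbf M,\mathbf\Pi)$. Its derivatives in $\mu_k$ and $\gamma$ therefore vanish:
$$\frac2N\sum_n\pi_{kn}(\mu_k^\star-y_n)=0,\qquad r^2-\frac1N\sum_n\|z_n\|^2=0 .$$
Rearranging and using (2) gives the stated formulas. ∎

## Appendix D: Proof of Lemma IV.2

Translate so that $\mathbf M^\star=0$ and $F(0)=0$, and put $\tau:=\lambda/(2\kappa)$. By (4),
$$F((1+\tau)\mathbf M)-(1+\tau)F(\mathbf M)=(\tau+\tau^2)\,q(\mathbf M)+o(\|\mathbf M\|^2).$$
Hence, for every sufficiently small $R>0$ and all $\|\mathbf M\|\le R$,
$$F(\mathbf M)\ge\tfrac\lambda2\|\mathbf M\|^2,\qquad F((1+\tau)\mathbf M)\ge(1+\tau)F(\mathbf M)+\tau\lambda\|\mathbf M\|^2 .\tag{5}$$
The set $U:=\{\mathbf M:\|\mathbf M\|<R,\ F(\mathbf M)<\lambda R^2/2\}$ is an open neighborhood of $0$. Consider a $\kappa$-step from $\mathbf M\in U$, with quadratic $Q$.

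*Step 1: Capture.* Since $Q$ is convex and $Q(\mathbf M^+)\le Q(\mathbf M)$, on the whole segment from $\mathbf M$ to $\mathbf M^+$ we have
$$F\le Q\le Q(\mathbf M)=F(\mathbf M)<\lambda R^2/2 .$$
By the first inequality in (5), this segment cannot meet the sphere of radius $R$. Thus $\mathbf M^+\in U$, and in particular $F(\mathbf M^+)\ge0$.

*Step 2: Contraction.* The bound $\nabla^2Q\preceq2\kappa I$ gives
$$Q((1-\tau)\mathbf M)+Q((1+\tau)\mathbf M)\le2Q(\mathbf M)+2\kappa\tau^2\|\mathbf M\|^2=2F(\mathbf M)+\tau\lambda\|\mathbf M\|^2 .$$
The first term on the left is at least $Q(\mathbf M^+)\ge F(\mathbf M^+)$. The second is at least $F((1+\tau)\mathbf M)$. By the second inequality in (5),
$$F(\mathbf M^+)\le2F(\mathbf M)-(1+\tau)F(\mathbf M)=(1-\tau)F(\mathbf M).\qquad∎$$

## Appendix E: Proof of Theorem IV.3

The quadratic $Q:=J_\gamma(\cdot,\mathbf\Pi^{(t)})$ lies above $F_\gamma$, equals it at $\mathbf M^{(t)}$, and is minimized at $\mathbf M^{(t+1)}$. Its degree-two part, evaluated at $\mathbf H=[h_1\,\cdots\,h_K]$, satisfies
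$$0\le\frac1N\sum_n\left[\sum_k\pi_{kn}\|h_k\|^2+\frac{\|\mathbf H\pi_n\|^2}{\gamma-1}\right]\le\frac{\gamma}{\gamma-1}\max_k\|h_k\|^2\le\frac\gamma{\gamma-1}\|\mathbf H\|^2 .\tag{6}$$
So every iteration is a $\kappa$-step with $\kappa=\gamma/(\gamma-1)$. Take $U$ from Lemma IV.2, choose a closed ball of radius $\delta$ about $\mathbf M^\star$ inside $U$, and apply the lemma $T$ times. Applying it once from a nearby point $\mathbf M\ne\mathbf M^\star$ shows that $\rho\ge0$. ∎

## Appendix F: Proof of Theorem IV.4

The only additional task is to keep $\gamma^{(t)}$ away from $1$. Define functions of $(\mathbf M,\mathbf\Pi)$ by
$$a:=\frac1N\sum_{n,k}\pi_{kn}\|x_n-\mu_k\|^2,\qquad b:=\Big(\frac1N\sum_n\|x_n-\mathbf M\pi_n\|^2\Big)^{1/2},\qquad G:=r^2+a+2rb .$$
The infimum over $\gamma>1$ of $\gamma r^2+J_\gamma=\gamma r^2+a+b^2/(\gamma-1)$ equals $G$. It is attained exactly when $b>0$, and then only at $\gamma=1+b/r$. Hence $\mathcal W=\min_{\mathbf\Pi}G$ is continuous and at least $r^2$. The optimal pairs at $\mathbf M$ are the pairs $(\mathbf\Pi,1+b/r)$ in which $\mathbf\Pi$ minimizes $G(\mathbf M,\cdot)$ and $b>0$.

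*Step 1: Every minimizer of $G(\mathbf M^\star,\cdot)$ has $b>0$.* Let $(\mathbf\Pi,\gamma)$ be any optimal pair at $\mathbf M^\star$. By Theorem III.3, the quadratic $\varphi(s):=\gamma r^2+J_\gamma(s\mathbf M^\star,\mathbf\Pi)$ has $\varphi'(1)=0$. Therefore
$$\mathcal W(\mathbf M^\star)=\varphi(1)=\varphi(0)+\tfrac12\varphi'(0)=\gamma r^2+\frac{\gamma}{\gamma-1}\cdot\frac1N\sum_n\langle x_n,\,x_n-\mathbf M^\star\pi_n\rangle .$$
In terms of the displacements (2), this reads
$$\mathcal W(\mathbf M^\star)=\gamma\Big(r^2+\frac1N\sum_n\langle x_n,z_n\rangle\Big).\tag{7}$$

Fix one optimal pair $(\mathbf\Pi,\gamma)$, and suppose that some minimizer $\mathbf\Pi'$ has $b=0$. Replacing $\mathbf\Pi$ by $(\mathbf\Pi+\mathbf\Pi')/2$ halves each residual $x_n-\mathbf M^\star\pi_n$. This midpoint is also a minimizer, since $G$ is convex in $\mathbf\Pi$. It yields an optimal pair in which $\gamma-1$ is halved and every $z_n$ is unchanged. Equation (7) cannot hold for both pairs, because $\mathcal W(\mathbf M^\star)\ge r^2>0$.

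*Step 2: Contraction.* There are $b_0>0$ and a neighborhood $U_0$ of $\mathbf M^\star$ such that, for $\mathbf M\in U_0$, every minimizer of $G(\mathbf M,\cdot)$ has $b\ge b_0$. Otherwise, there would be points $\mathbf M_j\to\mathbf M^\star$ with minimizers $\mathbf\Pi_j$ along which $b\to0$. A limit point of $(\mathbf\Pi_j)$ would then contradict Step 1.

On $U_0$, optimal pairs therefore exist, and each has $\gamma\ge1+b_0/r$. By (3) and (6), every iteration of Algorithm 2 from $U_0$ is a $\kappa$-step for $\mathcal W$, with $Q=\gamma r^2+J_\gamma(\cdot,\mathbf\Pi)$ and $\kappa=1+r/b_0$. Apply Lemma IV.2 with $U\subset U_0$ and iterate as in Appendix E. This gives the theorem with $\rho=1-\lambda/(2\kappa)$, where $\lambda$ is the modulus of $\mathbf M^\star$. ∎
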